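# Histogram Transform Ensembles Are Minimax Optimal Exactly When the Design Is Hölder Continuous in Hellinger Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an average of randomly rotated, stretched and translated regression histograms attains the minimax rate $n^{-2s/(2s+d)}$ in the Hölder space $C^{1,\alpha}$, where $s=1+\alpha$. Hang, Lin, Liu and Wen obtained the slower rate $n^{-2s/(4s+d)}$ for histogram transform ensembles, under a uniform design and away from the boundary. We allow an arbitrary design density $p$ and measure the risk on the whole domain. First, we show that ensembles converge strictly faster than single histograms for every $p$ and in every dimension, even for Lipschitz regression functions. Next, we prove that the minimax rate is attainable if and only if a translation of length $t$ moves $p$ by $O(t^\alpha)$ in Hellinger distance. For $\alpha=1$ this means finite Fisher information. The required bin width and ensemble size are also determined. Finally, for densities with a regular Hellinger modulus, we give the exact order of the worst-case risk at every small bin width and every ensemble size.

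## 1. Introduction

Large-scale regression calls for estimators that are cheap to train and to evaluate. Partitioning the input space and fitting a constant in each cell meets both demands, but a single regular partition cannot exploit smoothness beyond Lipschitz continuity. A classical remedy, going back to the averaged shifted histogram of Scott (1985), is to average over many partitions so that their first-order errors cancel.

Hang, Lin, Liu and Wen (2019) developed this idea into histogram transform ensembles (HTE), whose members with constant fits are called naïve histogram transforms (NHT). For regression functions in $C^{1,\alpha}$, a uniform design, and a loss that ignores a boundary layer, they proved the ensemble rate $n^{-2s/(4s+d)}$, where $s=1+\alpha$. This beats their lower bound $n^{-2/(2+d)}$ for a single NHT only when $d>2(1+\alpha)/\alpha$. For related random partitions, the minimax rate $n^{-2s/(2s+d)}$ is known in the interior of the domain, provided that the design density is bounded away from zero and is Lipschitz or Hölder continuous (Mourtada et al., 2020; O'Reilly and Tran, 2024; Cattaneo et al., 2023). These conditions are sufficient. They leave open which designs actually permit the cancellation.

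This paper answers that question for HTE, among all designs with a density. Its contributions are as follows. *(i)* Ensembles beat single histograms for every density and every $d\ge1$. *(ii)* We give necessary and sufficient conditions on the design, the bin width and the ensemble size for the minimax rate on the whole domain. *(iii)* For designs with a regular Hellinger modulus we obtain the exact order of the risk, including when the minimax rate is out of reach.

Section 2 defines the estimator. Section 3 states the results and compares them with earlier work. Section 4 presents the error analysis, Section 5 contains the proofs, and Section 6 concludes.

## 2. Methodology

### 2.1 Preliminaries

Let $\mathcal X=[0,1]^d$. The sample $D=((X_i,Y_i))_{i\le n}$ consists of independent copies of $(X,Y)\in\mathcal X\times[-M,M]$, and $f(x)=\mathbb E[Y\mid X=x]$ is the regression function. The excess least squares risk of a predictor $g$ is $\|g-f\|^2$, where $\|\cdot\|$ is the norm of $L_2(\mathrm P_X)$.

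We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|V\|_2=(\mathbb E|V|^2)^{1/2}$ for a random element $V$. Positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may change from line to line. They never depend on $n$, the bin width or the ensemble size.

### 2.2 Histogram Transform

A histogram transform is a map $H(x)=RSx+b$. Here $R$ is a random rotation, $S$ is a random positive diagonal matrix, and $b$ is uniform on $[0,1)^d$ and independent of $(R,S)$. The cell of $x$ is
$$A_H(x)=\{x'\in\mathbb R^d:\lfloor H(x')\rfloor=\lfloor H(x)\rfloor\}.$$

### 2.3 Histogram Transform Ensembles for Regression

The single estimator $f_{D,H}(x)$ is the mean of the $Y_i$ with $X_i\in A_H(x)$, and is $0$ if there are none. For independent transforms $H_1,\dots,H_T$ with a common law, independent of $D$, the ensemble is
$$f_{D,T}=\frac1T\sum_{t=1}^Tf_{D,H_t}.$$
Replacing the sample mean by the $\mathrm P_X$-mean of $f$ on the cell defines the population versions $f_{P,H}$ and $f_{P,T}$.

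## 3. Theoretical Results and Statements

### 3.1 Fundamental Assumptions

The following two assumptions hold throughout.

**Assumption 1.** $\mathrm P_X$ has a Lebesgue density $p$, extended by zero outside $\mathcal X$.

**Assumption 2.** $(RS)^{-1}=hQ$, where $h>0$ is the bin width and $Q$ has a fixed law, with singular values in $[c_0,1]$ for some $c_0>0$.

Assumption 2 includes uniform rotations with log-uniform stretchings. We write
$$\mathcal R_n(h,T)=\mathbb E\|f_{D,T}-f\|^2,$$
with the expectation over the sample and the transforms.

Fix $\alpha\in(0,1]$, $s=1+\alpha$ and $c_L>0$. Let $\mathcal P_\alpha$ be the set of laws of $(X,Y)$ with design density $p$ and $|Y|\le M$, such that $|\nabla f|\le c_L$ and $|\nabla f(x)-\nabla f(x')|\le c_L|x-x'|^\alpha$ on $\mathcal X$. The worst-case risk is
$$\mathcal E_n(h,T)=\sup_{\mathcal P_\alpha}\mathcal R_n(h,T).$$
For every $p$, every estimator has worst-case risk $\gtrsim n^{-2s/(2s+d)}$ on $\mathcal P_\alpha$. The standard argument is recalled in Section 5.4.

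The design enters our results through its **Hellinger modulus**
$$\omega(t)=\sup_{|v|\le t}\big\|\sqrt{p(\cdot+v)}-\sqrt p\big\|_{L_2(\mathbb R^d)}.$$
This function is nondecreasing, tends to $0$ as $t\to0$, and satisfies $\omega(\lambda t)\le(1+\lambda)\omega(t)$. For $\alpha<1$, the condition $\omega(t)=O(t^\alpha)$ says that $\sqrt p$ lies in the Besov space $B^\alpha_{2,\infty}(\mathbb R^d)$. For $\alpha=1$ it says that $\sqrt p\in H^1(\mathbb R^d)$, that is, $p$ has finite Fisher information.

We also use a local version. For a Borel set $G$ with closed $t$-neighbourhood $G^t$, put
$$\omega_G(t)=\sup_{|v|,|v'|\le t/2}\big\|\sqrt{p(\cdot+v)}-\sqrt{p(\cdot+v')}\big\|_{L_2(G^{t/2})}\le\omega(t).$$

### 3.2 Results for NHT in the Space $C^{0,1}$

A single histogram is already minimax over a Lipschitz ball. At each fixed nonconstant function, however, the ensemble is strictly faster.

**Theorem 1.** *Let $f$ be Lipschitz with $\mathrm P_X(\nabla f\ne0)>0$, and let $\operatorname{Var}(Y\mid X)\ge v_0>0$. For every sequence $h_n\to0$,*
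$$\liminf_{n\to\infty}\ n^{2/(2+d)}\,\mathcal R_n(h_n,1)>0.$$
*For every sequence $T_n\to\infty$ there are bin widths $h_n\to0$ with*
$$\lim_{n\to\infty}\ n^{2/(2+d)}\,\mathcal R_n(h_n,T_n)=0.$$

### 3.3 Results for NHT in the Space $C^{1,\alpha}$

#### 3.3.1 Upper Bound for Ensemble NHT

**Theorem 2.** *There is $C=C(d,c_0,M,c_L)$ such that, for every density $p$, every law in $\mathcal P_\alpha$, every Borel set $G$, and all $h\le1$ and $n,T\ge1$,*
$$\mathbb E\|\mathbf 1_G(f_{D,T}-f)\|^2\le C\Big(\frac1{nh^d}+h^{2s}+\frac{h^2}T+h^2\,\omega_G(\sqrt d\,h)^2\Big).$$

In the setting of Hang et al., $p$ is uniform and $G=[\sqrt d\,h,1-\sqrt d\,h]^d$, so the last term is zero. The choices $h\asymp n^{-1/(2s+d)}$ and $T\gtrsim h^{-2\alpha}$ then give the rate $n^{-2s/(2s+d)}$ in every dimension.

#### 3.3.2 Necessary and Sufficient Conditions

The next theorem is our main result.

**Theorem 3.** *Let $p$ be any density on $\mathcal X$, let $h_n\to0$, and let $T_n\ge1$. Then*
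$$\mathcal E_n(h_n,T_n)=O\big(n^{-2s/(2s+d)}\big)$$
*if and only if all three of the following hold:*
$$\omega(t)=O(t^\alpha)\ \text{ as }t\to0,\qquad h_n\asymp n^{-1/(2s+d)},\qquad T_n\gtrsim n^{2\alpha/(2s+d)}.$$
*In particular, HTE can attain the rate $n^{-4/(4+d)}$ on $C^{1,1}$ exactly when $p$ has finite Fisher information.*

#### 3.3.3 Exact Order of the Risk

Call $\omega$ *regular* if, for some $c,\eta>0$, we have $\omega(\lambda t)\ge c\lambda^\eta\omega(t)$ whenever $\lambda\ge1$ and $\lambda t\le1$.

**Theorem 4.** *If $\omega$ is regular, there is $h_0>0$ such that, for all $h\le h_0$ and $n,T\ge1$,*
$$\mathcal E_n(h,T)\asymp\frac1{1+nh^d}+h^{2s}+\frac{h^2}T+h^2\omega(h)^2.$$
*In particular, if $\omega(t)\asymp t^\beta$ for $t\le1$, then $\inf_{h\le h_0,\,T\ge1}\mathcal E_n(h,T)\asymp n^{-2s'/(2s'+d)}$, where $s'=1+\min(\alpha,\beta)$.*

### 3.4 Comments and Discussions

As an example, let the coordinates of $X$ be independent $\mathrm{Beta}(\nu,\nu)$ variables. Integration near the endpoints gives, for $t\le1$,
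$$\omega(t)^2\asymp\begin{cases}t^\nu,&\nu<2,\\ t^2\log(e/t),&\nu=2,\\ t^2,&\nu>2.\end{cases}$$
For $\alpha<1$, HTE is therefore minimax exactly when $\nu\ge2\alpha$. This range includes densities that vanish at the boundary and, if $\alpha<1/2$, unbounded ones. For $\alpha=1$ the condition is $\nu>2$, and at $\nu=2$ the best rate is $n^{-4/(4+d)}(\log n)^{d/(4+d)}$. The uniform design, $\nu=1$, has best rate $n^{-3/(3+d)}$ whenever $\alpha\ge1/2$.

Hang et al. state their $C^{1,\alpha}$ upper bound in probability and for a jointly fitted variant of the ensemble, introduced for the purposes of their proof. Our results are in expectation and concern the averaged ensemble used in their algorithm. Markov's inequality turns our upper bounds into bounds at any fixed confidence level.

The closest earlier work concerns purely random forests. Arlot and Genuer (2014) established the cancellation for randomly shifted grids with uniform design in dimension one, and described the boundary effect. Mourtada et al. (2020) proved the minimax rate for Mondrian forests with a positive Lipschitz density. Their result holds in the interior for $s\le2$ and on the whole cube for $s\le3/2$, with the upper bound $n^{-3/(3+d)}$ beyond. O'Reilly and Tran (2024) treated oblique tessellations. Cattaneo et al. (2023) obtained the rate at interior points for a positive $\alpha$-Hölder density, and reached $s>2$ by debiasing under smoother densities. A positive $\alpha$-Hölder density has $\omega_G(t)\lesssim t^\alpha$ on interior sets, so Theorem 2 covers these design assumptions. To our knowledge, the Hellinger condition, its necessity, and the separation for every density are new.

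More recently, Mahler (2026) proved lower bounds for averages of uniformly split trees under uniform inputs, and Clemens-Sewall and O'Reilly (2026) studied ensembles under covariate shift for smoothness at most one. Neither characterizes the admissible designs for second-order rates. Our necessity statement is specific to averaged cell means. Local linear fits, for example, are known to remove design bias (Fan, 1992).

Two ideas in the converse come from geometric measure theory. Local centres of mass are used there to detect regularity of measures; see Villa (2019). Lemma 10 uses, in quantitative form, the principle that a divergence-free matrix measure with nearly constant, invertible direction is close to a constant multiple of Lebesgue measure (Allard, 1986; De Philippis and Rindler, 2016). We prove the version that we need.

## 4. Error Analysis

Let $\square=(-\frac12,\frac12)^d$, and let $X\sim p$ be independent of $H$. Because $b$ is uniform, the cell of $X$ is, up to its boundary, $Z+hQ\square$, where
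$$Z=X+hU,\qquad U=QW,$$
$W$ is uniform on $\square$, and $X,Q,W$ are independent. Given $(Z,Q)$, the law of $X$ is $\mathrm P_X$ conditioned on that cell. Hence $f_{P,H}(X)=\mathbb E[f(X)\mid Z,Q]$. We also have $|U|\le\sqrt d/2$, $\mathbb E[U\mid Q]=0$, and
$$\Gamma:=\mathbb E\,UU^\top\succeq\tfrac1{12}c_0^2\,\mathrm{Id}.$$

Define the *offset* $\xi_h(z,Q)$ so that $z-h\xi_h(z,Q)$ is the $\mathrm P_X$-centroid of $z+hQ\square$, with $\xi_h=0$ on null cells. Then $\xi_h:=\xi_h(Z,Q)=\mathbb E[U\mid Z,Q]$ and $|\xi_h|\le\sqrt d/2$. Put
$$\delta_h(x)=\mathbb E\,\xi_h(x+hU,Q),\qquad a_h(x)=\mathbb E|\xi_h(x+hU,Q)|^2,$$
$$\Delta(h)=\|\delta_h\|,\qquad \Lambda(h)=\|\xi_h\|_2=(\mathbb E\,a_h(X))^{1/2}.$$
The *drift* $\delta_h$ is the part of the first-order error that survives averaging.

### 4.1 Bounding the Approximation and Sample Errors

**Lemma 5.** *Let $\varphi=\varphi(W,Q)$ be bounded and vector-valued, with $\mathbb E[\varphi\mid Q]=0$, and let $t=\sqrt d\,h$. Then*
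$$\big\|\mathbf 1_{G^{t/2}}(Z)\,\mathbb E[\varphi\mid Z,Q]\big\|_2\le2\|\varphi\|_\infty\,\omega_G(t).$$
*In particular, $\|\mathbf 1_G\delta_h\|\le\sqrt d\,\omega_G(t)$ and $\Delta(h)\le\Lambda(h)\le C\omega(h)$.*

**Proposition 6.** *Let $h\le1$.*

*(a) $\mathbb E\|f_{D,T}-f_{P,T}\|^2\le C(d,c_0,M)/(1+nh^d)$.*

*(b) $\mathcal E_n(h,T)\gtrsim1/(1+nh^d)$.*

*(c) Under the hypotheses of Theorem 1, $\mathcal R_n(h,1)\gtrsim1/(1+nh^d)$.*

**Proposition 7.** *For every density there is $h_0>0$ such that, for all $h\le h_0$ and $n,T\ge1$,*
$$\mathcal E_n(h,T)\asymp\frac1{1+nh^d}+h^{2s}+\frac{h^2}T+h^2\Delta(h)^2.$$

### 4.2 Recovering the Hellinger Modulus from the Drift

It remains to reverse the inequality $\Delta\lesssim\omega$. This is the difficult direction, because the drift is nonlinear in $p$ and offsets may cancel. Define the positive semidefinite matrix field
$$\Sigma_h(x)=\mathbb E\big[(U-\xi_h)(U-\xi_h)^\top\mid X=x\big].$$
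Since $U$ and $\xi_h$ are bounded,
$$|\Sigma_h(x)-\Gamma|\le C\sqrt{a_h(x)}.\tag{1}$$

**Lemma 8.** *If $\phi\in C^2(\mathbb R^d)$ is bounded and has bounded first and second derivatives, then*
$$|\mathbb E\nabla\phi(X)|\le C\Big(\frac{\Delta(h)}h\|\phi\|+\omega(h)\sup_{|v|\le\sqrt d\,h}\|\nabla\phi(\cdot+v)\|\Big),\tag{2}$$
$$|\mathbb E[\Sigma_h(X)\nabla\phi(X)]|\le\frac{\Delta(h)}h\|\phi\|_\infty+Ch\|\nabla^2\phi\|_\infty.\tag{3}$$

Let $\kappa$ be the probability density proportional to $\exp(-\sqrt{1+|z|^2})$, and put $\kappa_r=r^{-d}\kappa(\cdot/r)$ and $p_r=p*\kappa_r$. The rescaled Fisher information of $p_r$ is
$$\sigma(r)^2=r^2\int\frac{|\nabla p_r|^2}{p_r}.$$

**Proposition 9.** *For $0<h\le r$ and integers $m\ge0$, with $C=C(d,c_0)$,*
$$\sigma(r)\le C\Big(\frac rh\Delta(h)+\omega(h)\Big),\tag{4}$$
$$\sigma(r)^2\le C\Big(\frac rh\Delta(h)+\Lambda(h)+\frac hr\Big),\tag{5}$$
$$\omega(r)\le C\sum_{k=0}^m\sigma(2^{-k}r)+C\omega(2^{-m}r),\tag{6}$$
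$$\omega(2^mh)\le C\big(2^m\Delta(h)+(m+1)\,\omega(h)\big).\tag{7}$$

### 4.3 Almost Monotonicity Across Scales

Inequality (7) suffices once $\omega$ is known to decay at some polynomial rate. For a general density we know only that $\omega(t)\to0$. To use this we need a comparison between scales whose leading constant is exactly one.

By (1), there is $K=K(d,c_0)$ such that $Ka_h(x)\le1$ implies $\Sigma_h(x)\succeq\Gamma/2$. Put
$$g_h=(1-Ka_h)_+,\qquad\Psi(h)=\mathbb E\min\{1,Ka_h(X)\}=1-\mathbb E\,g_h(X).$$
Since $\Sigma_h\succeq0$ and $a_h$ is bounded,
$$\Sigma_h\succeq c\,g_h\,\mathrm{Id},\qquad\Psi(h)\asymp\Lambda(h)^2.\tag{8}$$

Let $v$ be uniform on $[0,1)^d$ and independent of everything else. For $l\ge0$, the *cubes of level $l$* are the sets $v+2^{-l}(z+[0,1)^d)$ with $z\in\mathbb Z^d$. Let $\mathcal F_l$ be generated by $v$ and the level-$l$ cube containing $X$. These $\sigma$-fields increase with $l$.

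In the next two statements, $(t_j)_{j\ge0}$ is a sequence with $t_j\asymp2^{-j}$, and constants may depend on it.

**Lemma 10.** *Let $1\le k\le l$ and $l+k\le j$, and put $\Sigma^{(m)}=\mathbb E[\Sigma_{t_j}(X)\mid\mathcal F_m]$. Then*
$$\Psi(t_l)\le\Psi(t_j)+C\,\|\Sigma^{(l+k)}-\Sigma^{(l-k)}\|_2\,\Psi(t_l)^{1/2}+C\big(2^{-k/2}+2^{j-l}\Delta(t_j)\big).$$

**Proposition 11.** *Let $\beta\in(0,1]$. If $\Delta(t_j)=O(2^{-\beta j})$, then $\omega(t)=O(t^\beta)$ as $t\to0$.*

## 5. Proofs

### 5.1 Proofs Related to Section 4.1

We first record two formulas. Independence of the transforms gives the decomposition of Arlot and Genuer (2014):
$$\mathbb E\|\mathbf 1_G(f_{P,T}-f)\|^2=\Big(1-\frac1T\Big)\|\mathbf 1_G(\mathbb E_Hf_{P,H}-f)\|^2+\frac1T\,\mathbb E\|\mathbf 1_G(f_{P,H}-f)\|^2.\tag{9}$$
At points where $f$ is differentiable, let
$$\rho_h(x)=h^{-1}\sup\big\{|f(x')-f(x)-\nabla f(x)\cdot(x'-x)|:\ x'\in\mathcal X,\ |x'-x|\le\sqrt d\,h\big\}.$$
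The cell of $X$ has diameter at most $\sqrt d\,h$ and centroid $X+h(U-\xi_h)$. Therefore
$$|f_{P,H}(X)-f(X)-h\nabla f(X)\cdot(U-\xi_h)|\le h\rho_h(X).\tag{10}$$
Since $\mathbb E[U-\xi_h\mid X]=-\delta_h(X)$, for Lipschitz $f$ we obtain
$$\mathbb E\|\mathbf 1_G(f_{P,T}-f)\|^2\le Ch^2\big(\|\mathbf 1_G\delta_h\|^2+\|\rho_h\|^2+1/T\big),\tag{11}$$
where $C$ depends only on $d$ and the Lipschitz constant. On $\mathcal P_\alpha$ we have $\rho_h\le c_L d\,h^\alpha$.

**Proof of Lemma 5.** Let $\psi(Z,Q)$ be the variable to be bounded, and let $W'$ be an independent copy of $W$. Then
$$\|\psi\|_2^2=\mathbb E[\varphi\cdot\psi]=\mathbb E\int\varphi(W,Q)\cdot\psi(z,Q)\,\big(p(z-hQW)-p(z-hQW')\big)\,dz,$$
because the term containing $W'$ has mean zero. Factor the difference of the two densities into the difference and the sum of their square roots. The difference has norm at most $\omega_G(t)$ in $L_2(G^{t/2})$. Moreover, $\mathbb E\int|\psi(z,Q)|^2p(z-hQW)\,dz=\|\psi\|_2^2$, and likewise for $W'$. The Cauchy–Schwarz inequality gives
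$$\|\psi\|_2^2\le2\|\varphi\|_\infty\,\omega_G(t)\,\|\psi\|_2.$$
For the remaining claims, take $\varphi=U$, note that $X\in G$ implies $Z\in G^{t/2}$, and apply Jensen's inequality. ∎

**Proof of Proposition 6.** (a) By convexity it suffices to treat $T=1$. A cell of mass $\pi>0$ contains $N\sim\mathrm{Bin}(n,\pi)$ observations. The mean squared error of its sample mean is at most
$$M^2\,\mathbb E\frac{\mathbf 1_{N>0}}N+M^2(1-\pi)^n\le\frac{3M^2}{n\pi}.$$
At most $Ch^{-d}$ cells meet $\mathcal X$, so the total error is at most $C/(nh^d)$. It is also at most $4M^2$.

(b) Let $N(x)$ count the $X_i$ within distance $\sqrt d\,h$ of $x$. The maximal function $p^*(x)=\sup_{r>0}r^{-d}\,\mathrm P(|X-x|\le\sqrt d\,r)$ is finite almost everywhere. By Jensen's inequality,
$$\mathbb E\frac1{1+N(x)}\ge\frac1{(1+p^*(x))(1+nh^d)}.\tag{12}$$
Take $Y$ uniform on $\{0,M\}$ and independent of $X$. We have $f_{D,T}(x)=\sum_iw_iY_i$, where the weights do not depend on the responses and at most $N(x)$ of them are nonzero. Given the inputs and the transforms, the mean squared error at $x$ is
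$$\frac{M^2}4\Big[\Big(1-\sum_iw_i\Big)^2+\sum_iw_i^2\Big]\ge\frac{M^2}{4(1+N(x))}.$$
Now integrate (12) with respect to $\mathrm P_X$.

(c) The conditional mean squared error at $x$ equals $f(x)^2$ if the cell is empty, and is at least $v_0/N(x)$ otherwise. In both cases it is at least $\min\{f(x)^2,v_0\}/(1+N(x))$. Since $\nabla f=0$ almost everywhere on $\{f=0\}$, we have $\mathrm P_X(f\ne0)>0$. The claim again follows from (12). ∎

**Proof of Proposition 7.** The upper bound follows from (11) and Proposition 6(a).

For the lower bound, Proposition 6(b) supplies the first term. Parts (a) and (b) together show that every law in $\mathcal P_\alpha$ satisfies
$$\mathbb E\|f_{P,T}-f\|^2\le2\mathcal E_n(h,T)+\frac C{1+nh^d}\lesssim\mathcal E_n(h,T).$$
It therefore suffices to exhibit the other three terms as approximation errors.

First take $f(x)=cx_i$ with $c=\min(M,c_L)$. Here $\rho_h=0$. By (9) and (10), the sum of these $d$ approximation errors is
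$$c^2h^2\Big[\Big(1-\frac1T\Big)\Delta(h)^2+\frac1T\|U-\xi_h\|_2^2\Big].$$
Jensen's inequality gives $\|U-\xi_h\|_2\ge\Delta(h)$. Lemma 5 gives $\|U-\xi_h\|_2\ge\|U\|_2/2$ for small $h$. Thus the bracket is $\gtrsim\Delta(h)^2+1/T$.

Next take $e(x)=\exp(\mathrm i\lambda x_1/h)$ with $\lambda=8\sqrt d/c_0$. Its cell mean is
$$e_{P,H}(X)=e(Z)\,\mathbb E[\exp(-\mathrm i\lambda U_1)\mid Z,Q].$$
Some entry in the first row of $Q$ has modulus at least $c_0/\sqrt d$, so
$$\big|\mathbb E[\exp(-\mathrm i\lambda U_1)\mid Q]\big|=\prod_{j=1}^d\Big|\frac{\sin(\lambda Q_{1j}/2)}{\lambda Q_{1j}/2}\Big|\le\frac14.$$
By Lemma 5, $\|e_{P,H}(X)\|_2\le\frac14+4\omega(\sqrt d\,h)\le\frac12$ for small $h$. Since $|e|=1$, it follows that $\mathbb E\|e_{P,T}-e\|^2\ge1/4$ for every $T$. For a small constant $c$, both $ch^s\operatorname{Re}e$ and $ch^s\operatorname{Im}e$ are regression functions of laws in $\mathcal P_\alpha$. One of them has approximation error at least $c^2h^{2s}/8$. ∎

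### 5.2 Proofs Related to Section 4.2

**Proof of Lemma 8.** We have $\mathbb E[U-\xi_h\mid Z,Q]=0$ and $\mathbb E[U-\xi_h\mid X]=-\delta_h(X)$. Hence
$$\mathbb E\big[(U-\xi_h)(\phi(Z)-\phi(X))\big]=\mathbb E[\delta_h(X)\phi(X)].$$
With an independent variable $\theta$, uniform on $[0,1]$, this becomes
$$\mathbb E\big[(U-\xi_h)\,U^\top\nabla\phi(X+\theta hU)\big]=h^{-1}\,\mathbb E[\delta_h(X)\phi(X)].\tag{13}$$
The right side has norm at most $h^{-1}\Delta(h)\|\phi\|$.

Let $\Phi$ be the supremum in (2). For $|v|\le\sqrt d\,h$, factoring $p(\cdot-v)-p$ as in Lemma 5 gives
$$|\mathbb E\nabla\phi(X+v)-\mathbb E\nabla\phi(X)|\le2\omega(|v|)\,\Phi.$$
By independence, $\mathbb E[UU^\top\nabla\phi(X+\theta hU)]$ therefore differs from $\Gamma\,\mathbb E\nabla\phi(X)$ by at most $C\omega(h)\Phi$. The term of (13) containing $\xi_h$ is at most $C\Lambda(h)\Phi\le C\omega(h)\Phi$. Since $\Gamma^{-1}$ is bounded, (2) follows.

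For (3), replace $X+\theta hU$ by $Z$ in (13), at a cost of $Ch\|\nabla^2\phi\|_\infty$. Conditioning on $(Z,Q)$ shows that $\mathbb E[(U-\xi_h)\,\xi_h^\top\nabla\phi(Z)]=0$, so $U^\top$ may then be replaced by $(U-\xi_h)^\top$. Finally replace $Z$ by $X$, at the same cost as before. ∎

**Proof of Proposition 9.** The kernel is even and satisfies
$$|\nabla\kappa|\le\kappa,\qquad|\nabla^2\kappa|\le C\kappa,\qquad\kappa(z+v)\le e^{|v|}\kappa(z).$$
Put $\psi=r\nabla\log p_r$, so that $|\psi|\le1$ and $\int|\psi|^2p_r=\sigma(r)^2$. Use the test functions $\phi_i=r\,\kappa_r*\psi_i$. By Fubini's theorem,
$$\sum_i\mathbb E\,\partial_i\phi_i(X)=-r\int\psi\cdot\nabla p_r=-\sigma(r)^2.$$

Jensen's inequality gives $\|\kappa_r*|\psi|\|\le\sigma(r)$, and hence $\|\phi_i\|\le r\sigma(r)$. For $|v|\le\sqrt d\,h\le\sqrt d\,r$ we have $|\nabla\phi_i(\cdot+v)|\le e^{\sqrt d}\,\kappa_r*|\psi|$. Inserting these bounds into (2) proves (4).

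We also have $\|\phi_i\|_\infty\le r$, $\|\nabla\phi_i\|_\infty\le1$ and $\|\nabla^2\phi_i\|_\infty\le C/r$. By (1), replacing $\Sigma_h(X)$ by $\Gamma$ in (3) costs at most $C\Lambda(h)$. This proves (5).

Let $d_H(q,q')=\|\sqrt q-\sqrt{q'}\|_{L_2(\mathbb R^d)}$. Since $\sigma(r)=2r\|\nabla\sqrt{p_r}\|_{L_2(\mathbb R^d)}$,
$$d_H(p_r,p_r(\cdot-v))\le|v|\,\sigma(r)/(2r).\tag{14}$$
Convexity of $d_H^2$ gives, for every density $q$ and every $u>0$,
$$d_H(q,q*\kappa_u)^2\le\int d_H(q,q(\cdot-uz))^2\,\kappa(z)\,dz.$$
Taking $q=p$ yields $d_H(p,p_u)\le C\omega(u)$. Taking $q=p_u$ and $q=p_{u/2}$, and using (14) together with $p_u*\kappa_{u/2}=p_{u/2}*\kappa_u$, yields
$$d_H(p_u,p_{u/2})\le C\big(\sigma(u)+\sigma(u/2)\big).$$
By (14) again, $\omega(r)\le2d_H(p,p_r)+\sigma(r)/2$. Telescoping from $p_r$ to $p_{2^{-m}r}$ and then to $p$ proves (6).

Finally, take $r=2^mh$ in (6) and apply (4) to each summand. This gives (7). ∎

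### 5.3 Proofs Related to Section 4.3

We use Bogovskii's theorem in the following form (Galdi, 2011, Theorem III.3.3). If $u\in C_c^\infty(\square)$ and $\int u=0$, there is $\tau\in C_c^\infty(\square;\mathbb R^d)$ with
$$\operatorname{div}\tau=u,\qquad\|\tau\|_{H^1}\le C_d\|u\|_{L_2},\qquad\|\tau\|_{H^2}\le C_d\|u\|_{H^1}.$$
For $d=1$, take the antiderivative of $u$.

**Proof of Lemma 10.** Put $h=t_j$, $r=t_l$ and $\zeta=2^{-k/2}$. In this proof, $Z=X+rU$ and $\xi_r=\xi_r(Z,Q)$.

*Step 1: a test field.* Choose an even $\chi\in C_c^\infty(\square)$ with $0\le\chi\le1$, $\int_\square(1-\chi)\le C\zeta$ and $|\nabla\chi|\le C/\zeta$. Bogovskii's theorem provides fields $\tau_1,\dots,\tau_d$ with
$$\operatorname{div}\tau_i(w)=-w_i\chi(w),\qquad\|\tau_i\|_{H^1}\le C,\qquad\|\tau_i\|_{H^2}\le C/\zeta.$$

Fix the shift $v$. Let $\bar\Sigma(x)$ and $\bar g(x)$ be the $\mathrm P_X$-means of $\Sigma_h$ and $g_h$ on the level-$(l-k)$ cube containing $x$, both set to zero on null cubes. Put $B=\bar g\,\bar\Sigma^{-1}$ where $\bar g>0$, and $B=0$ elsewhere. By (8), $B$ is well defined and
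$$|B|\le C,\qquad\bar\Sigma B=\bar g\,\mathrm{Id}.$$
With $y(z,Q)=Q^\top\xi_r(z,Q)$, define
$$V(x)=r\sum_{i=1}^d\mathbb E_{Q,W}\big[B(x+rU)\,Q\,\tau_i(W)\,y_i(x+rU,Q)\big].$$
In the integral over $W=w$, substitute $w'=w+(rQ)^{-1}x$. Then $x$ appears only in the argument of the smooth function $\tau_i$. Hence $V$ is smooth, with Jacobian
$$\nabla V(x)=-\sum_{i=1}^d\mathbb E_{Q,W}\big[B(x+rU)\,Q\,\nabla\tau_i(W)\,Q^{-1}\,y_i(x+rU,Q)\big].\tag{15}$$
Differentiating once more and using the Cauchy–Schwarz inequality, we get
$$|V|\le Cr,\qquad|\nabla V|\le C\sqrt{a_r}\le C,\qquad|\nabla^2V|\le\frac C{r\zeta}.\tag{16}$$

*Step 2: coarsening the matrix field.* Apply (3) to the components of $V$ and average over $v$. Since $h/r\le C2^{-k}=C\zeta^2$,
$$\big|\mathbb E\operatorname{tr}\big(\Sigma_h(X)\nabla V(X)\big)\big|\le C\big(2^{j-l}\Delta(h)+\zeta\big).$$
By (16), $\nabla V$ oscillates by at most $C\zeta$ on each cube of level $l+k$. Replacing $\Sigma_h(X)$ by $\Sigma^{(l+k)}$ therefore costs at most $C\zeta$. Next replace $\Sigma^{(l+k)}$ by $\Sigma^{(l-k)}=\bar\Sigma(X)$, using $\|\nabla V(X)\|_2\le C\Lambda(r)$. We obtain
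$$\big|\mathbb E\operatorname{tr}\big(\bar\Sigma(X)\nabla V(X)\big)\big|\le C\|\Sigma^{(l+k)}-\Sigma^{(l-k)}\|_2\,\Lambda(r)+C\big(2^{j-l}\Delta(h)+\zeta\big).\tag{17}$$

*Step 3: evaluating the left side.* Because $v$ is uniform, $X$ lies within distance $\sqrt d\,r$ of the boundary of its level-$(l-k)$ cube with probability at most $C2^{-k}$. Off this event, $B(X+rU)=B(X)$ and $\bar g(Z)=\bar g(X)$ for every value of $U$. There, (15) and $\bar\Sigma B=\bar g\,\mathrm{Id}$ give
$$\operatorname{tr}\big(\bar\Sigma(X)\nabla V(X)\big)=\bar g(X)\,\mathbb E[\chi(W)\,U\cdot\xi_r\mid X].$$
All the quantities involved are bounded, and $\mathbb E[U\mid Z,Q,v]=\xi_r$. Consequently,
$$\begin{aligned}\mathbb E\operatorname{tr}\big(\bar\Sigma(X)\nabla V(X)\big)&=\mathbb E[\bar g(Z)\,U\cdot\xi_r]+O(\zeta)\\&=\mathbb E[\bar g(Z)\,|\xi_r|^2]+O(\zeta)\\&=\mathbb E[\bar g(X)\,a_r(X)]+O(\zeta).\end{aligned}\tag{18}$$

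Since $0\le\bar g\le1$, we have $\min\{1,Ka_r\}\le1-\bar g+K\bar g\,a_r$. Also $\mathbb E[1-\bar g(X)]=\Psi(h)$. Thus
$$\Psi(r)\le\Psi(h)+K\,\mathbb E[\bar g(X)\,a_r(X)].$$
Combining this with (17), (18) and (8) proves the lemma. ∎

**Proof of Proposition 11.** Put $\gamma=\beta/8$ and $u_j=\Psi(t_j)^{1/2}$. By (8) and Lemma 5, $u_j\le C\omega(t_j)\to0$.

*Step 1: moving to a coarser scale.* Fix an integer $i\ge4/\gamma$. For $j>i$, let
$$N=\lfloor\sqrt{j/i}\rfloor,\qquad k=\lfloor\gamma j/(4N)\rfloor,\qquad l_q=j-(2N+2q-1)k\quad(1\le q\le N).$$
Then $k\ge1$ and $k\ge\gamma j/(8N)\ge\gamma\sqrt{ij}/8$. The intervals $[l_q-k,\,l_q+k]$ have disjoint interiors and lie in $[(1-\gamma)j,\,(1-\gamma/4)j]$. Orthogonality of martingale increments, (1) and (8) give
$$\sum_{q=1}^N\|\Sigma^{(l_q+k)}-\Sigma^{(l_q-k)}\|_2^2\le\|\Sigma_{t_j}(X)-\Gamma\|_2^2\le Cu_j^2.$$
Choose $l=l_q$ with the smallest summand. Since $2^{j-l}\Delta(t_j)\le C2^{-(\beta-\gamma)j}$, Lemma 10 yields
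$$u_l^2\le u_j^2+C(i/j)^{1/4}u_ju_l+C2^{-c\sqrt{ij}}.$$
Solving this quadratic inequality, we find that every $j>i$ admits an index $l$ with
$$(1-\gamma)j\le l\le(1-\gamma/4)j,\qquad u_l\le\big(1+C(i/j)^{1/4}\big)u_j+C2^{-c\sqrt{ij}}.\tag{19}$$
The constants do not depend on $i$ or $j$.

*Step 2: iteration.* Start from any $J>i$ and apply (19) repeatedly until the index is at most $i$. The final index lies in $[(1-\gamma)i,\,i]$. The indices $j>i$ used along the way decrease geometrically, so
$$\sum(i/j)^{1/4}\le C,\qquad\sum2^{-c\sqrt{ij}}\le C2^{-ci},$$
uniformly in $J$. In particular, the product of the factors in (19) is bounded, and
$$\min_{(1-\gamma)i\le l\le i}u_l\le Cu_J+C2^{-ci}.$$
Letting $J\to\infty$ and using (8), we obtain
$$\min_{(1-\gamma)i\le l\le i}\Lambda(t_l)\le C2^{-ci}.\tag{20}$$

*Step 3: some polynomial decay.* For a large integer $m$, put $i=\lceil m/(1-2\gamma)\rceil$ and let $l$ attain the minimum in (20). Then $\gamma i\le l-m\le2\gamma i+1$. Inequality (5), with $r=2^{-m}$ and $h=t_l$, gives
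$$\sigma(2^{-m})^2\le C\big(2^{2\gamma i-\beta(1-\gamma)i}+2^{-ci}+2^{-\gamma i}\big).$$
Hence $\sigma(2^{-m})\le C2^{-\eta m}$ for some $\eta\in(0,\beta]$. Let the number of summands in (6) tend to infinity. Since $\omega(t)\to0$, we obtain
$$\omega(2^{-j})\le C2^{-\eta j}.\tag{21}$$

*Step 4: the full exponent.* Apply (7) with $h=t_{j+m}$. Using $t_j\asymp2^{-j}$ and $\omega(\lambda t)\le(1+\lambda)\omega(t)$, we get
$$\omega(2^{-j})\le C_12^m2^{-\beta j}+C_1(m+1)\,\omega(2^{-j-m}),$$
where $C_1$ is independent of $j$ and $m$. Fix $m\ge1$ with $C_1(m+1)\le2^{\eta m/2}$. After $N$ iterations,
$$\omega(2^{-j})\le C_12^m2^{-\beta j}\sum_{q=0}^{N-1}2^{-(\beta-\eta/2)mq}+2^{\eta mN/2}\,\omega(2^{-j-mN}).$$
The series converges, and by (21) the last term tends to zero as $N\to\infty$. Thus $\omega(2^{-j})\le C2^{-\beta j}$. Monotonicity of $\omega$ completes the proof. ∎

### 5.4 Proofs Related to Section 3

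**Proof of Theorem 1.** By Rademacher's theorem, Assumption 1 and dominated convergence, $\|\rho_h\|\to0$ as $h\to0$. Lemma 5 gives $\Delta(h)\le\Lambda(h)\to0$. By (10),
$$h^{-2}\,\mathbb E\|f_{P,H}-f\|^2\longrightarrow\mathbb E[\nabla f(X)^\top\Gamma\,\nabla f(X)]>0.$$
The function $f_{P,H}$ is the best approximation to $f$ that is constant on cells, so $\mathcal R_n(h,1)\gtrsim h^2$ for small $h$. Together with Proposition 6(c), this gives
$$\mathcal R_n(h,1)\gtrsim h^2+(1+nh^d)^{-1}\gtrsim n^{-2/(2+d)}.$$

For the ensemble, (11) and Proposition 6(a) show that, for each fixed $\lambda>0$,
$$\limsup_{n\to\infty}\ n^{2/(2+d)}\,\mathcal R_n(\lambda n^{-1/(2+d)},T_n)\le C\lambda^{-d}.$$
It remains to let $\lambda=\lambda_n$ tend to infinity slowly enough. ∎

**Proof of Theorem 2.** Combine Proposition 6(a), inequality (11), the bound $\rho_h\le c_Ld\,h^\alpha$, and Lemma 5. ∎

**Proof of Theorem 3.** Sufficiency follows from Theorem 2 with $G=\mathcal X$.

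Conversely, suppose that the rate is attained. By Proposition 7, each of
$$(1+nh_n^d)^{-1},\qquad h_n^{2s},\qquad h_n^2/T_n,\qquad h_n^2\Delta(h_n)^2$$
is $O(n^{-2s/(2s+d)})$. The first two bounds force $h_n\asymp n^{-1/(2s+d)}$. The third then gives $T_n\gtrsim n^{2\alpha/(2s+d)}$, and the fourth gives $\Delta(h_n)\lesssim h_n^\alpha$.

Put $t_j=h_{n_j}$ with $n_j=\lceil2^{(2s+d)j}\rceil$. Then $t_j\asymp2^{-j}$ and $\Delta(t_j)=O(2^{-\alpha j})$. Proposition 11 yields $\omega(t)=O(t^\alpha)$. ∎

**Proof of Theorem 4.** Fix $m$ with $c\,2^{\eta m}\ge2C(m+1)$, where $c$ and $\eta$ come from regularity and $C$ from (7). For $h\le2^{-m}$, the last term of (7) can be absorbed into the left side, which gives $\omega(h)\lesssim\Delta(h)$. Lemma 5 gives the reverse inequality, and Proposition 7 gives the risk formula. The final claim follows by minimizing it over $h$ and $T$. ∎

**The minimax lower bound of Section 3.1.** Partition $\mathcal X$ into cubes $I$ of side $r=1/\lceil n^{1/(2s+d)}\rceil$. Let $\varphi_I$ be the rescaling to $I$ of a fixed nonzero smooth bump $0\le\varphi\le1$ supported in $(0,1)^d$. Approximating $p$ in $L_1$ by continuous functions shows that $\sum_I\int\varphi_I^2\,p\to\int\varphi^2$ as $r\to0$.

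The cubes with $\mathrm P_X(I)>\lambda r^d$ have total volume at most $1/\lambda$. For a large fixed $\lambda$, their total mass is therefore below $\frac12\int\varphi^2$. Take $Y\in\{-M,M\}$ and $f=c\,r^s\sum_I\pm\varphi_I$, summing over the other cubes. For small $c$ these laws lie in $\mathcal P_\alpha$. Two sample laws that differ in one sign have Kullback–Leibler divergence at most $Cc^2\lambda nr^{2s+d}\le1$. Assouad's argument (Tsybakov, 2009, Chapter 2) then bounds the worst-case risk of any estimator below by a constant times $r^{2s}\sum_I\int\varphi_I^2\,p$, with the sum over the retained cubes. This is of order $n^{-2s/(2s+d)}$. ∎

## 6. Conclusion

Averaging histogram transforms improves on a single histogram for every design density and in every dimension. The improvement reaches the minimax rate on $C^{1,\alpha}$ exactly when the Hellinger modulus of the design is $O(t^\alpha)$. This one condition accounts for boundaries, zeros, poles and interior roughness of the density. Designs without a density, and cell fits of higher degree, are outside the present results.
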